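\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\OPT}{\operatorname{OPT}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\ii}{\mathrm{i}}

\title{OTTER: One Selective State-Space Model That Competes with Every Frame}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
State-space models (SSMs) such as HiPPO and SaFARi compress the history of a signal into $N$ coefficients of a frame, which must be chosen before the signal is seen. We show that this choice can be avoided. A single randomized diagonal SSM of size $O(N/\varepsilon)$, whose frequencies are selected online, reconstructs the last $L$ samples of every bounded signal with long-run mean squared error at most $1+\varepsilon$ times the truncation error of the best $N$-element frame in hindsight. Its size counts every number stored for learning and does not depend on $L$. Selection is necessary. For the same guarantee with any constant factor, even with an arbitrary nonlinear readout, stable time-invariant SSMs need $\Omega(L)$ states, and time-varying SSMs with input-independent coefficients need $\Omega(N\log(L/N))$. We call the model OTTER: Online Tone Tracking with Eviction and Replacement.
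\end{abstract}

\section{Introduction}

A sequence model that runs on a stream must decide what to remember. State-space models make this decision precise: their state holds the coefficients of an approximation to the past of the input. The Legendre Memory Unit and HiPPO \citep{lmu,hippo} do so with orthogonal polynomials, and they led to the S4 and Mamba architectures \citep{s4,mamba}.

SaFARi \citep{safari} builds such a model from an arbitrary frame, and experiments with wavelets show that the frame can matter a great deal \citep{walrus,wavessm}. This leaves the question of which frame to use. As \citet{safari} point out, a good choice requires prior knowledge of the signal. Even a well-chosen frame incurs an additional \emph{mixing} error when its coefficients are updated online.

We ask for a model that is frame-agnostic in a stronger sense. It is given no frame and no statistical description of the input, and on every signal it must do nearly as well as \emph{every} $N$-element frame does offline. It is not evident that a small model of this kind exists. The best frame depends on the future of the signal. For a window of $L$ samples it also takes about $NL$ numbers to write down, which is more than the window itself.

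We prove that such a model exists, and determine what it costs in three classes of SSMs.
\begin{itemize}
\item \textbf{One model for all frames.} OTTER is a diagonal SSM that occasionally replaces one of its frequencies. It stores $O(N/\varepsilon)$ numbers. Its total error, mixing included, is asymptotically at most $1+\varepsilon$ times the truncation error of the best $N$-element frame (Theorem~\ref{thm:main}). This holds for the scaled and the translated measure, with no stationarity or smoothness assumption.
\item \textbf{Selection is necessary.} For the translated measure, a sufficiently large constant factor and large $L\ge N^2$, the optimal size is $\Theta(L)$ for stable time-invariant SSMs and $\Theta(N\log L)$ for time-varying ones (Theorems~\ref{thm:lti} and~\ref{thm:ltv}). With selection, $O(N)$ suffices.
\end{itemize}

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:prelim} defines the problem. Section~\ref{sec:otter} presents OTTER and its guarantee. Section~\ref{sec:lower} treats models without selection, and Section~\ref{sec:impl} discusses runtime, precision and learning time. All proofs are in the appendix.

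\section{Background}\label{sec:background}

\subsection{State-space models}

We work in discrete time. An SSM with $n\ge1$ states reads $u_1,u_2,\ldots\in\C$ and updates
\begin{equation}\label{eq:ssm}
c_t=A_tc_{t-1}+B_tu_t,\qquad c_0=0\in\C^n .
\end{equation}
A readout turns $c_t$ into an estimate of the history of $u$. In S4 and in the translated versions of HiPPO and SaFARi, $A_t$ and $B_t$ are constant. In the scaled versions they depend on $t$. In a selective model they depend on the input.

\subsection{HiPPO and SaFARi}

Both constructions differentiate the frame coefficients of the history and keep $N$ of the resulting equations. \citet{safari} split the error into two parts. The truncation error is the part of the history that the retained elements cannot represent. The mixing error arises because the discarded coefficients appear in the equations of the retained ones. Recent work changes the frame \citep{walrus,wavessm} or adds adaptive mechanisms to a polynomial basis \citep{zoo}. Our benchmark is the truncation error alone, minimized over all frames.

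\subsection{Limitations of existing approaches}

Finding the best frame is principal component analysis (PCA) of the windows of the signal. Online PCA \citep{wk} solves this problem with vanishing average regret, but it stores at least an $L\times N$ matrix. This is also true of a recent linear-memory algorithm (arXiv:2612.21107).

The windows of one signal have more structure than arbitrary vectors, because their covariance is nearly Toeplitz. Such a matrix is approximated well using a few complex exponentials \citep{kapralov}. For the error considered here, the existence of $O(N/\varepsilon)$ good exponentials follows from column subset selection \citep{drvw,gs}. The difficulty is to find and use them online, on a signal that keeps changing, with no more memory than they occupy.

The online column selection algorithms of \citet{blvz} and \citet{braverman} never discard a column, and the number they keep grows logarithmically with a condition number. Eviction rules are used in budgeted kernel subspace tracking \citep{budget}, but we know of no guarantee like Theorem~\ref{thm:evict} for them. Small-memory experts algorithms \citep{pr} could be run on all tuples of frequencies, at the price of a regret bound exponential in $N$. Linear sketching costs a factor $\log L$, which we show is unavoidable.

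Our construction borrows three ideas. Sampling in proportion to the residual comes from \citet{drvw}. Determinant potentials are standard in online column selection. Evicting with probability inversely proportional to a weight is the harmonic rule of \citet{rs} for weighted caching. The new step is a choice of weights that makes these ideas work together on a fixed budget. Table~\ref{tab:results} summarizes the results.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Coefficients $A_t,B_t$ & Necessary & Sufficient\\
\midrule
Constant and stable & $\Omega(L/\sqrt C)$ states & $L$ states (exact)\\
Time-varying, input-independent & $\Omega\big(N\log(L/N)/\log(2C)\big)$ states & $O(N\log L)$ states ($C=360$)\\
Selected from the input & $\Omega(N\log(L/N))$ \emph{bits} & $O(N/\varepsilon)$ numbers ($C=1+\varepsilon$)\\
\bottomrule
\end{tabular}
\caption{Memory needed to come within a factor $C$ of every $N$-element frame on a window of $L$ samples. Section~\ref{sec:precision} gives the precise statement about bits, for which the bounds in the last row match when $L\ge N^2$.}
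\label{tab:results}
\end{table}

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Representing a history}

\textbf{History and measures:} Put $u_t=0$ for $t\le0$. The history at time $t$ is the function $y_t(s)=u_{t-s}$ of the age $s\ge0$. It lies in the Hilbert space $\mathcal H$ with inner product $\langle f,g\rangle=\sum_s\mu(s)f(s)\overline{g(s)}$ and norm $\|\cdot\|$. We write $|\cdot|$ for Euclidean norms. For an integer $L\ge2$ we use
\begin{equation}
\mu_{tr}(s)=\frac1L\,\mathbf 1_{s<L},\qquad \mu_{sc}(s)=\frac1L\,a^s,\quad a=1-\frac1L .
\end{equation}
The first is the uniform translated measure. The second is the uniform scaled measure on a geometric time grid, since $(\tau a^{s+1},\tau a^s]$ occupies the fraction $\mu_{sc}(s)$ of $[0,\tau]$. For this measure, $t$ is logarithmic time.

\textbf{Truncation error:} A frame truncated to $N$ elements produces reconstructions in a subspace of dimension at most $N$. The smallest average error that any such frame can achieve is
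\begin{equation}
\OPT_N(T)=\inf_{\dim V\le N}\ \frac1T\sum_{t=1}^T\dist(y_t,V)^2 .
\end{equation}
This is also a lower bound for any encoder, recurrent or not, that produces $N$ features for a fixed linear readout.

\textbf{Tones:} The tone of frequency $\omega$ is the unit vector $e_\omega(s)=e^{-\ii\omega s}$. Given samples $v_1,\dots,v_M$, let $\mathcal F=\{2\pi j/M:0\le j<M\}$ and define the periodogram
\begin{equation}
\nu(\omega)=\frac{|\hat v(\omega)|^2}{M},\qquad \hat v(\omega)=\sum_{j=1}^Mv_je^{-\ii\omega j}\qquad(\omega\in\mathcal F).
\end{equation}
Its total mass is $\sum_j|v_j|^2$. The two-sided periodic extension of $v$ has histories $\tilde y_j=M^{-1}\sum_\omega\hat v(\omega)e^{\ii\omega j}e_\omega$. Summing over $j$ cancels the cross terms, so every Hermitian quadratic form $\mathfrak q$ satisfies
\begin{equation}\label{eq:parseval}
\sum_{j=1}^M\mathfrak q(\tilde y_j)=\sum_{\omega\in\mathcal F}\nu(\omega)\,\mathfrak q(e_\omega).
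\end{equation}

\subsection{Frame-agnostic models}

A model outputs an estimate $\hat y_t$ of $y_t$ after reading $u_t$. Its error is
\[
\Err(T)=\frac1T\sum_{t=1}^T\E\|y_t-\hat y_t\|^2 .
\]
The signal is arbitrary but fixed, and the expectation is over the randomness of the model.

\begin{definition}\label{def:agnostic}
Let $C\ge1$. A model is \emph{$(N,C)$-frame-agnostic} if
\[
\limsup_{T\to\infty}\big(\Err(T)-C\cdot\OPT_N(T)\big)\le0
\]
for every signal that satisfies $|u_t|=O(t^\delta)$ for all $\delta>0$.
\end{definition}

The growth condition admits all bounded signals and almost every path of a stationary Gaussian process.

\begin{definition}
A \emph{linear} model is an SSM~\eqref{eq:ssm} whose coefficients depend only on $t$ and a random seed. Its readout is any measurable function of $c_t$, $t$ and the seed, and its size is $n$. It is \emph{stable time-invariant} if $A_t=A$ and $B_t=B$, where $A$ has spectral radius less than one.

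A \emph{selective} model also has integer registers, updated using the state and fresh random bits. The registers determine $A_t$, $B_t$ and a linear readout. Its size is the number of states plus the number of registers.
\end{definition}

A linear model gets its clock, seed and coefficient tables for free. A selective model pays for everything it carries from one step to the next. Our registers have logarithmically many bits (Section~\ref{sec:precision}). This notion of selection is broader than the gate of one Mamba layer, since the coefficients may depend on earlier inputs through the registers.

\section{OTTER}\label{sec:otter}

\subsection{Formulation}

Fix integers $m>N\ge1$ and $K\ge2$, and put
\[
\eta=\frac1K,\qquad M=KL,\qquad W=M^2,\qquad \rho=\Big(\frac m{m-N}\Big)^2 .
\]
Time is divided into epochs of $M$ samples. In each epoch the model represents the history with $m$ tones.

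\begin{definition}
A \emph{bank} $S$ is a list of $m$ pairs $(\omega_i,w_i)$ of a frequency in $\mathcal F$ and a positive integer weight. Frequencies may repeat. Its synthesis operator is $E\alpha=\sum_i\alpha_ie_{\omega_i}$, and its loss on $y\in\mathcal H$ is
\[
\ell_S(y)=\min_{\alpha\in\C^m}\big(\|y-E\alpha\|^2+\eta|\alpha|^2\big).
\]
The minimizer is $\alpha(y)=(E^*E+\eta I)^{-1}E^*y$. We write $Ry=E\alpha(y)$, so that $0\le R\le I$.
\end{definition}

\begin{definition}\label{def:admit}
Given a bank $S$ and a candidate $\omega_0$, let $\Gamma=(\langle e_{\omega_j},e_{\omega_i}\rangle)_{i,j=0}^m+\eta I$ and
\begin{equation}\label{eq:rule}
d_i=\frac1{(\Gamma^{-1})_{ii}},\qquad
h=\Big(\frac1m\sum_{i=1}^m\frac1{w_id_i}\Big)^{-1},\qquad
w_0=w_0(S,\omega_0)=W+\Big\lceil\frac{(1+\eta)h}{d_0}\Big\rceil .
\end{equation}
To \emph{admit} $\omega_0$ is to draw $i\in\{1,\dots,m\}$ with probability $h/(mw_id_i)$ and replace $(\omega_i,w_i)$ by $(\omega_0,w_0)$.
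\end{definition}

The number $w_id_i$ measures what tone $i$ contributes beyond the others. Redundant tones are the likeliest to be evicted, and the newcomer is weighted to contribute more than the harmonic mean $h$.

OTTER starts with all frequencies $0$ and all weights $1$. At the start of an epoch it resets its states and draws $\omega_0$ uniformly from $\mathcal F$. One state, the \emph{probe}, runs $x\leftarrow e^{\ii\omega_0}x+u_t$. At the end of the epoch, $\omega_0$ is admitted with probability $|x|^2/w_0$, which is at most one if $|u_t|\le1$. If $\nu$ is the periodogram of the epoch, then $|x|^2=M\nu(\omega_0)$. Hence each $\omega$ is admitted with probability exactly $\nu(\omega)/w_0(S,\omega)$.

The guarantee for this rule uses nothing about tones.

\begin{theorem}[Harmonic eviction]\label{thm:evict}
Let $(e_\omega)_{\omega\in\mathcal F}$ be any finite family of unit vectors in a Hilbert space, and let $W$ be any positive integer. Let $\nu_1,\nu_2,\dots$ be finitely many nonnegative functions on $\mathcal F$, each of mass at most $W$, with total mass $\Lambda$. Start from a bank $S_1$ with unit weights. In round $k$, obtain $S_{k+1}$ by admitting at most one candidate, choosing $\omega$ with probability $\nu_k(\omega)/w_0(S_k,\omega)$. Then every subspace $V$ of dimension at most $N$ satisfies
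\[
\E\sum_{k,\omega}\nu_k(\omega)\ell_{S_k}(e_\omega)\le
\rho\sum_{k,\omega}\nu_k(\omega)\dist(e_\omega,V)^2+\frac{3\rho\Lambda}K+4\rho m+12mKW\log\big(2K(1+\Lambda)\big).
\]
\end{theorem}

The proof, in Appendix~\ref{app:evict}, uses two potentials. The weighted squared distance of the bank from $V$ pays for the loss. The weighted volume of the bank limits the number of admissions.

It remains to attain the loss $\ell_S$ with a recurrence.

\subsection{Uniform scaled measure}

Let $D=\operatorname{diag}(e^{\ii\omega_1},\dots,e^{\ii\omega_m})$ and $\mathbf 1=(1,\dots,1)^{\top}$. Besides the probe, the model has $m$ states:
\begin{equation}
c_t=aD\,c_{t-1}+\tfrac1L\mathbf 1\,u_t,\qquad \hat y_t=E(E^*E+\eta I)^{-1}c_t .
\end{equation}
Apart from the samples that precede the epoch, $c_t$ equals $E^*y_t$.

\subsection{Uniform translated measure}

Here the model must forget samples that it has not stored. In each epoch it cuts time into blocks of $L$ samples, with a fresh uniformly random offset. Two groups of $m$ states take turns. During a block, one group is reset and runs $c\leftarrow Dc+\frac1L\mathbf 1u_t$, while the other holds its value from the end of the previous block. The transition matrix is always diagonal.

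Let $q\in\{0,\dots,L-1\}$ be the number of samples since the last completed block, and let $\Pi_q$ keep the ages $s<q$. With samples before the epoch treated as zero, the states supply $c=E^*\Pi_qy_t$ and $c'=E^*y_{t-q}$. (For $q=0$ we take $c=0$.) The readout fits the two blocks separately:
\begin{equation}\label{eq:readout}
\hat y_t(s)=\begin{cases}
\big[E(E^*\Pi_qE+\eta I)^{-1}c\big](s),&s<q,\\[2pt]
\big[E(E^*E+\eta I)^{-1}c'\big](s-q),&q\le s<L.
\end{cases}
\end{equation}
Fitting two blocks might be expected to double the error. On average it does not, because the residual of a tone has a symmetric modulus on the window.

\begin{lemma}[Tracking]\label{lem:track}
Use either measure, and suppose that all samples, including those before the epoch, have modulus at most one. Then $\|y_t-\hat y_t\|^2\le6$ at all times. For a complete epoch $\mathcal I$ with periodogram $\nu$, a given bank $S$ and any finite-dimensional subspace $V$,
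\begin{align}
\E\sum_{t\in\mathcal I}\|y_t-\hat y_t\|^2&\le\sum_\omega\nu(\omega)\ell_S(e_\omega)+48L,\label{eq:track1}\\
\sum_\omega\nu(\omega)\dist(e_\omega,V)^2&\le\sum_{t\in\mathcal I}\dist(y_t,V)^2+8L.\label{eq:track2}
\end{align}
\end{lemma}

See Appendix~\ref{app:track} for the proof.

\subsection{OTTER competes with every frame}

OTTER has at most $2m+1$ states and $2m+O(1)$ registers. Its definition does not involve $N$.

\begin{theorem}[Main theorem]\label{thm:main}
There is an absolute constant $\kappa$ such that, for either measure, every signal with $|u_t|\le1$, every $N<m$ and every $T$, OTTER satisfies
\begin{equation}\label{eq:main}
\Err(T)\le\Big(\frac m{m-N}\Big)^2\left[\OPT_N(T)+\kappa\Big(\frac1K+\frac{mK^3L^2\log(KT)}T\Big)\right].
\end{equation}
Consequently, for all $N$, $L$ and $0<\varepsilon\le1$, there is an $(N,1+\varepsilon)$-frame-agnostic selective model with diagonal transitions and size $O(N/\varepsilon)$. The implied constant is absolute.
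\end{theorem}

The proof is in Appendix~\ref{app:main}. The competing frame may consist of polynomials, wavelets, or the principal components of the very signal being processed. It need not be differentiable or admit an accurate online update of its own.

\section{Models Without Selection}\label{sec:lower}

This section concerns the translated measure. The readout is arbitrary, so the lower bounds describe information that is missing from the state.

\subsection{Time-invariant models}

A shift register stores the window exactly with $L$ states. Up to a constant factor, no stable time-invariant model is more economical, even against frames with one element.

\begin{theorem}\label{thm:lti}
Every stable time-invariant $(1,C)$-frame-agnostic model has $n\ge L/(4\cdot10^5\sqrt C)$ states.
\end{theorem}

At most frequencies, $n$ fixed poles give a resolution no finer than order $1/n$, whereas reconstructing a tone across the window requires resolution $1/L$. Appendix~\ref{app:lti} turns this into a proof. A related limitation, for linear readouts and a single delay, was shown by \citet{fob}.

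\subsection{Time-varying models}

Random time-varying coefficients reduce the dependence on $L$ to a logarithm, but cannot remove it.

\begin{theorem}\label{thm:ltv}
\emph{(a)} If $L\ge10^4N$, every linear $(N,C)$-frame-agnostic model has
\[
n\ge\frac{N\log(L/N)}{8\log(1+2\cdot10^4C)} .
\]
\emph{(b)} For $N\le L$ there is a linear $(N,360)$-frame-agnostic model with $O(N\log L)$ states.
\end{theorem}

Part (a) adapts the Gaussian-channel argument of \citet{pw} for sparse recovery. Part (b) combines Theorem~\ref{thm:evict} with the small-ball method \citep{km} and a standard decoding argument from compressed sensing \citep{cdd}. The proofs are in Appendices~\ref{app:ltvlower} and~\ref{app:ltvupper}.

If a window of fixed duration is sampled more and more finely, both lower bounds tend to infinity. The size of OTTER stays the same.

\section{Implementation Considerations}\label{sec:impl}

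\subsection{Runtime}

A state update costs $O(m)$ operations. All Gram entries are geometric sums with closed forms. An admission test therefore costs $O(m^3)$ operations once per epoch, and the same bound holds for computing the readout coefficients when they are requested. The temporary workspace is $O(m^2)$. The coefficients of the recurrence are known at the start of each epoch, so an epoch can be evaluated by a parallel scan.

\subsection{Finite precision}\label{sec:precision}

Counting numbers would mean little if a register could hide the window in its digits. The next result excludes this, and gives a converse for arbitrary algorithms.

\begin{proposition}\label{prop:bits}
\emph{(a)} For a given horizon $T$, the bound~\eqref{eq:main} holds, with a larger absolute $\kappa$, when each state and register has $O(\log(mKLT))$ bits.

\emph{(b)} Use the translated measure, with $L\ge10^4N$ and $T\ge2L$. Suppose that an online algorithm has $\Err(T)\le1/(1600N)$ on every signal $u_t=\sum_{j=1}^Na_je^{\ii\omega_jt}$ bounded by one. Then it stores at least $\frac N8\log_2(L/N)$ bits, even if its clock and random seed are free.
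\end{proposition}

The signals in (b) have $\OPT_N(T)\le L/T$. OTTER therefore meets the requirement with $m=2N$, $K=O(N)$ and $T$ polynomial in $L$, using $O(N\log L)$ bits. For $L\ge N^2$ this is optimal up to a constant factor.

\subsection{Learning time}

A single probe tests one frequency per epoch, which explains the factor $L^2$ in~\eqref{eq:main}. A little more memory removes one factor of $L$.

\begin{proposition}\label{prop:fast}
For a given horizon $T$, the probe can be replaced by a streaming sampler with $O(\log^4T)$ bits so that~\eqref{eq:main} holds with $K^2L$ in place of $K^3L^2$.
\end{proposition}

The additive error is then $O(\rho/K)$ after $mK^3\log(KT)$ window lengths. In exchange, each input sample triggers $2M$ updates of the sampler. Both propositions are proved in Appendix~\ref{app:impl}.

\section{Conclusions}

For online approximation in mean square, the frame does not have to be known in advance. A diagonal SSM that selects its own frequencies matches every $N$-element frame within a factor $1+\varepsilon$, using $O(N/\varepsilon)$ numbers whatever the window length. The same task separates time-invariant, time-varying and selective models by unbounded factors in size.

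Our comparison is with a frame whose $N$ retained elements are the same for all windows. It does not cover best $N$-term approximation chosen anew for each window. We have not optimized the learning time or tested the model empirically. It remains open whether the gates used in Mamba can achieve the guarantee of Theorem~\ref{thm:main}, and whether the learning time of Proposition~\ref{prop:fast} is possible with size $O(N)$.

\appendix
\section{Appendix}
\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}

\subsection{Analysis of harmonic eviction}\label{app:evict}

\begin{proof}[Proof of Theorem~\ref{thm:evict}]
Fix $V$ and put $r(\omega)=\eta+\dist(e_\omega,V)^2\le2$.

\emph{Step 1: geometry of one admission.} Fix a bank $S$ and a candidate $\omega_0$. In $\mathcal H\oplus\C^{m+1}$ let $x_i=e_{\omega_i}\oplus\sqrt\eta\,\delta_i$ for $0\le i\le m$, where the $\delta_i$ are the standard basis vectors. The Gram matrix of the $x_i$ is $\Gamma$, so $d_i$ is the squared distance from $x_i$ to the span of the other $m$ vectors. Thus
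\begin{equation}\label{eq:dfacts}
\eta\le d_i\le2,\qquad d_0=\eta+\ell_S(e_{\omega_0}),\qquad \det\Gamma=d_i\det\Gamma_{-i},
\end{equation}
where $\Gamma_{-i}$ omits row and column $i$.

Let $X=\operatorname{span}(x_1,\dots,x_m)$, with orthogonal projection $P_X$ and dual basis $x_1^\vee,\dots,x_m^\vee\in X$. The number $\|x_i^\vee\|^{-2}$ is the squared distance from $x_i$ to the span of the other $m-1$ basis vectors, so it is at least $d_i$. Let $Q$ project onto the orthogonal complement of $V\oplus0$. Then $\|Qx_i\|^2=r(\omega_i)$. Since $I-Q$ is a projection of rank at most $N$,
\[
m-N\le\operatorname{tr}(QP_X)=\sum_{i=1}^m\langle Qx_i,x_i^\vee\rangle\le\sum_{i=1}^m\sqrt{r(\omega_i)/d_i}.
\]
By Cauchy--Schwarz, $\sum_{i=1}^mr(\omega_i)/d_i\ge(m-N)^2/m$. The evicted index $J$ therefore satisfies
\begin{equation}\label{eq:victim}
\E\big[w_Jr(\omega_J)\big]=\frac hm\sum_{i=1}^m\frac{r(\omega_i)}{d_i}\ge\frac h\rho,
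\qquad \E[w_Jd_J]=h.
\end{equation}
The only properties of $w_0$ that we use are
\begin{equation}\label{eq:w0}
W+\frac{(1+\eta)h}{d_0}\le w_0\le W+\frac{(1+\eta)h}{d_0}+2 .
\end{equation}
In particular $w_0\ge W$, so the admission probabilities in a round sum to at most one.

\emph{Step 2: admissions are unbiased.} Write $\sum_{\rm adm}$ for a sum over the admissions that occur. Conditioning on $S_k$ shows that every function $g$ satisfies
\begin{equation}\label{eq:unbiased}
\E\sum_{\rm adm}w_0\,g(S,\omega_0)=\E\sum_{k,\omega}\nu_k(\omega)\,g(S_k,\omega).
\end{equation}
The process has finitely many outcomes, so all expectations are finite. For $g=1$, the expected sum of the admitted weights is $\Lambda$.

\emph{Step 3: the distance potential.} Let $\Phi(S)=\sum_iw_ir(\omega_i)$. It starts at no more than $2m$ and stays nonnegative. An admission adds $w_0r(\omega_0)$ and removes $w_Jr(\omega_J)$. By~\eqref{eq:victim} and~\eqref{eq:unbiased},
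\begin{equation}\label{eq:sumh}
\E\sum_{\rm adm}h\le\rho\,(2m+\eta\Lambda+\Delta),\qquad
\Delta:=\sum_{k,\omega}\nu_k(\omega)\dist(e_\omega,V)^2\le\Lambda .
\end{equation}

\emph{Step 4: the volume potential.} Let $\Psi(S)=\log\det(E^*E+\eta I)+\sum_i\log w_i$. By~\eqref{eq:dfacts}, an admission changes $\Psi$ by $\log(w_0d_0)-\log(w_Jd_J)$. By Jensen's inequality, \eqref{eq:victim} and~\eqref{eq:w0}, the expected change is at least
\[
\log\big((1+\eta)h\big)-\log h\ge\frac1{2K}.
\]
Initially $\Psi\ge-m\log K$. Hadamard's inequality and concavity of the logarithm give $\Psi(S)\le m\log(\frac2m\sum_iw_i)$. The final weights have expected sum at most $m+\Lambda$, so the final $\Psi$ has expectation at most $m\log(2(1+\Lambda))$. Hence
\begin{equation}\label{eq:count}
\E\sum_{\rm adm}1\le2Km\log\big(2K(1+\Lambda)\big).
\end{equation}

\emph{Step 5: the loss.} We have $\ell_S(e_{\omega_0})\le d_0$ and $w_0d_0\le(1+\eta)h+2(W+2)\le(1+\eta)h+6W$. Apply~\eqref{eq:unbiased} with $g=d_0$, then~\eqref{eq:sumh} and~\eqref{eq:count}:
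\[
\E\sum_{k,\omega}\nu_k(\omega)\ell_{S_k}(e_\omega)\le(1+\eta)\rho(2m+\eta\Lambda+\Delta)+12mKW\log\big(2K(1+\Lambda)\big).
\]
The first term is at most $\rho\Delta+3\rho\eta\Lambda+4\rho m$.
\end{proof}

\subsection{Tracking a bank of tones}\label{app:track}

\begin{proof}[Proof of Lemma~\ref{lem:track}]
Number the times in the epoch $j=1,\dots,M$, and let $\tilde y_j$ be the periodic histories in~\eqref{eq:parseval}.

\emph{Scaled measure.} Let $y_j^0$ be $y_j$ with the samples before the epoch set to zero. Then $\hat y_j=Ry_j^0$, so $\|y_j-\hat y_j\|\le2$. The vectors $y_j$, $y_j^0$ and $\tilde y_j$ agree at ages $s<j$, so their pairwise distances are at most $2a^{j/2}$. Therefore
\begin{align*}
\|y_j-\hat y_j\|^2&\le\big(\|(I-R)\tilde y_j\|+4a^{j/2}\big)^2\le\ell_S(\tilde y_j)+24a^{j/2},\\
\dist(\tilde y_j,V)^2&\le\dist(y_j,V)^2+4a^{j/2}.
\end{align*}
Sum over $j$, use $\sum_{j\ge1}a^{j/2}\le2L$, and apply~\eqref{eq:parseval} to the quadratic forms $\ell_S$ and $\dist(\cdot,V)^2$.

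\emph{Translated measure.} Since $y_j=\tilde y_j$ for $j\ge L$, \eqref{eq:track2} follows from~\eqref{eq:parseval}. Each piece of~\eqref{eq:readout} is a contraction applied to a vector of norm at most one. So $\|\hat y_j\|^2\le2$, and the squared error is at most $(1+\sqrt2)^2\le6$. The times $j<2L$ contribute at most $12L$.

For $j\ge2L$, both blocks lie in the epoch. The coefficients of the first piece minimize $\|\Pi_q(\tilde y_j-E\alpha)\|^2+\eta|\alpha|^2$. Comparing with $\alpha=\alpha(\tilde y_j)$ gives
\[
\|y_j-\hat y_j\|^2\le\|\Pi_q(I-R)\tilde y_j\|^2+\eta|\alpha(\tilde y_j)|^2+\|\Pi_{L-q}(I-R)\tilde y_{j-q}\|^2 .
\]
For fixed $j$, the index $q$ is uniform on $\{0,\dots,L-1\}$. Take expectations and sum the nonnegative right side over a full period. By periodicity and~\eqref{eq:parseval}, the sum is
\begin{equation}\label{eq:twoblocks}
\sum_\omega\nu(\omega)\Big[\eta|\alpha(e_\omega)|^2+\frac1L\sum_{q=0}^{L-1}\big(\|\Pi_qg_\omega\|^2+\|\Pi_{L-q}g_\omega\|^2\big)\Big],\qquad g_\omega=(I-R)e_\omega .
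\end{equation}
The antiunitary map $(\mathcal Jf)(s)=\overline{f(L-1-s)}$ sends each tone to a unimodular multiple of itself. It therefore commutes with $EE^*=\sum_i\langle\cdot,e_{\omega_i}\rangle e_{\omega_i}$, and hence with $I-R=\eta(EE^*+\eta I)^{-1}$. It follows that $|g_\omega(s)|=|g_\omega(L-1-s)|$, and so
\[
\|\Pi_qg_\omega\|^2+\|\Pi_{L-q}g_\omega\|^2=\|g_\omega\|^2 .
\]
The bracket in~\eqref{eq:twoblocks} thus equals $\ell_S(e_\omega)$, which proves~\eqref{eq:track1}.
\end{proof}

\subsection{The main theorem}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\nu_k$ be the periodogram of the $k$th complete epoch before time $T$. Each has mass at most $M\le W$, and $\Lambda\le T$. The banks evolve as in Theorem~\ref{thm:evict}, and the offset in an epoch is independent of its bank. There are at most $T/(KL)$ complete epochs, and the incomplete one costs at most $6M$. Apply~\eqref{eq:track1}, Theorem~\ref{thm:evict} and~\eqref{eq:track2}, in this order. For every $V$ of dimension at most $N$,
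\begin{equation}\label{eq:total}
\E\sum_{t\le T}\|y_t-\hat y_t\|^2\le\rho\sum_{t\le T}\dist(y_t,V)^2+O\Big(\frac{\rho T}K+\rho\,mKW\log(KT)\Big),
\end{equation}
with an absolute implied constant. Since $W=K^2L^2$, this is~\eqref{eq:main}. The argument also applies if the run is preceded by arbitrary samples of modulus at most one.

For the second assertion take $m=\lceil(1+3/\varepsilon)N\rceil$, so that $\rho\le(1+\varepsilon/3)^2\le1+\varepsilon$. Restart the model at each time $2^p$, with $K=\lceil2^{1+p/4}\rceil$. Until the next restart, feed it $u_t/U_p$ clipped to the unit disc, where $U_p=2^{p/16}$, and multiply its output by $U_p$. For a signal as in Definition~\ref{def:agnostic} and all large $p$, every sample up to time $2^{p+1}$ has modulus at most $U_p$. By~\eqref{eq:total}, the excess error on any initial segment of such a phase is
\[
O\big(U_p^2(2^p/K+K^3p)\big)=O(p\,2^{7p/8}).
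\]
Here the constant depends on $m$ and $L$, but not on $V$. The finitely many earlier phases contribute a bounded amount. Summing over phases gives
\[
\Err(T)\le\rho\OPT_N(T)+O(T^{-1/8}\log T).\qedhere
\]
\end{proof}

\subsection{Noisy tones as hard inputs}

From here on, Gaussian variables are circular complex. The next three subsections, like this one, use the translated measure.

\begin{lemma}\label{lem:hard}
Let a model be $(N,C)$-frame-agnostic and put $\sigma=1/(100\sqrt C)$. Let $u_t=f_t+\sigma\xi_t$ be a random input, independent of the seed. Assume that $f_t=\sum_{j=1}^Na_je^{\ii\omega_jt}$ with $\sum_j|a_j|^2=1$, and that each $\xi_t$ is standard Gaussian. Let $F_t(s)=f_{t-s}$. Then there are arbitrarily large $t$ with
\[
\Pr\big(\|\hat y_t-F_t\|>1/10\big)\le1/8 .
\]
\end{lemma}

\begin{proof}
By Borel--Cantelli, $|u_t|=O(\sqrt{\log t})$ almost surely. For $t\ge L$ we have $\E\|y_t-F_t\|^2=\sigma^2$, and $F_t$ lies in the span of the $e_{\omega_j}$. So $\limsup_T\E\OPT_N(T)\le\sigma^2$.

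Let $X_T$ be $\Err(T)$ with each squared error replaced by its minimum with $1$. It is a function of the input. The variables $X_T-C\OPT_N(T)$ are at most $1$, and their upper limit is almost surely nonpositive. The reverse Fatou lemma gives $\limsup_T\E X_T\le C\sigma^2$. Hence $\E\min(1,\|y_t-\hat y_t\|^2)\le2C\sigma^2$ for arbitrarily large $t$. For these $t$, two applications of Markov's inequality with threshold $1/20$ bound the probability in question by $400(2C\sigma^2+\sigma^2)\le0.12$.
\end{proof}

\subsection{The lower bound for time-invariant models}\label{app:lti}

\begin{proof}[Proof of Theorem~\ref{thm:lti}]
Suppose that $n<L/(4\cdot10^5\sqrt C)$. Then $n\le\sigma L/(1000\pi)$, and in particular $2\pi/L\le1/(8n)$.

\emph{Step 1: the input.} Let $\omega_0$ and $\varphi$ be uniform angles and $b$ a fair bit, all independent. Put
\[
\omega_1=\omega_0+2\pi/L,\qquad f_t=e^{\ii(\omega_bt+\varphi)},\qquad z_j=e^{-\ii\omega_j},\qquad \lambda_0=\Big(1-\frac1{4n}\Big)\bar z_0 .
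\]
For $|\lambda|<1$ and $|z|=1$, write $P_\lambda(z)=(1-|\lambda|^2)/|1-\lambda z|^2$. This function has mean one on the circle. Given $\omega_0$, let $\xi$ be a stationary Gaussian process, independent of $(b,\varphi)$, with spectral density $P_{\lambda_0}(e^{-\ii\theta})$ relative to $d\theta/2\pi$. Lemma~\ref{lem:hard} applies with $N=1$.

Fix the seed, and let $\lambda_1,\dots,\lambda_n$ be the eigenvalues of $A$. Call $\omega_0$ \emph{good} if
\[
\sum_{k=1}^nP_{\lambda_k}(z_0)\le8n\qquad\text{and}\qquad|1-\lambda_kz_0|\ge\frac1{4n}\quad(1\le k\le n).
\]
The first condition fails with probability at most $1/8$. For $\delta<1$, the event $|1-\lambda z_0|<\delta$ forces $|\arg(\lambda z_0)|\le\arcsin\delta$, so it has probability at most $\delta/2$. Thus $\omega_0$ is good with probability at least $3/4$.

\emph{Step 2: a derivative bound.} Fix a good $\omega_0$. Let $H(z)=(I-zA)^{-1}B$ and $\chi=v^*H$, where $v\in\C^n$ is normalized so that $|\chi|^2P_{\lambda_0}$ has mean one. The function
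\[
g(z)=\chi(z)\frac{\sqrt{1-|\lambda_0|^2}}{1-\lambda_0z}
\]
has unit $L^2$ norm on the circle. It is a polynomial of degree at most $n$ divided by $\prod_{k=0}^n(1-\lambda_kz)$. The space of such functions has the orthonormal Takenaka--Malmquist basis \citep[see][]{ng}
\[
\tau_k(z)=\frac{\sqrt{1-|\lambda_k|^2}}{1-\lambda_kz}\prod_{j<k}\frac{z-\bar\lambda_j}{1-\lambda_jz},\qquad0\le k\le n .
\]
On the circle, $\sum_k|\tau_k|^2=\sum_{k=0}^nP_{\lambda_k}=:\Sigma$. Logarithmic differentiation gives $|\tau_k'|\le|\tau_k|\,(|1-\lambda_kz|^{-1}+\Sigma)$ there.

On the short arc from $z_0$ to $z_1$ we have $|z-z_0|\le1/(8n)$. Each $|1-\lambda_kz|$ is therefore at least half its value at $z_0$, and so at least $1/(8n)$. Also $P_{\lambda_0}\le8n$ everywhere, so $\Sigma\le32n+8n=40n$ on the arc. By Cauchy--Schwarz, $|g|\le\sqrt{40n}$ and $|g'|\le48n\sqrt{40n}$ on the arc. Using $|1-\lambda_0z|\le3/(8n)$ and $1-|\lambda_0|^2\ge1/(4n)$, we get
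\[
|\chi'|\le\sqrt{4n}\,\sqrt{40n}\,(18+1)\le250n .
\]
Integrating along the arc,
\begin{equation}\label{eq:close}
|\chi(z_0)-\chi(z_1)|\le500\pi n/L\le\sigma/2 .
\end{equation}

\emph{Step 3: the state does not reveal $b$.} The phase $\psi=\omega_bt+\varphi \pmod{2\pi}$ is independent of $(\omega_0,b,\xi)$. Condition also on $\psi$, and let $H_t(z)=\sum_{s<t}z^sA^sB$. Given $b$, the state $c_t$ is Gaussian with mean $e^{\ii\psi}H_t(z_b)$ and covariance
\[
\sigma^2\int H_tH_t^*\,P_{\lambda_0}\,\frac{d\theta}{2\pi}.
\]
Both laws live on $\operatorname{span}\{A^sB:s\ge0\}$. By stability, $H_t\to H$ uniformly on the circle, and the limiting covariance is positive definite on this subspace. Hence the Mahalanobis distance $D_t$ between the two means converges. Its limit is the supremum of $|\chi(z_0)-\chi(z_1)|/\sigma$ over the normalized $\chi$ of Step 2, which is at most $1/2$ by~\eqref{eq:close}. (If $B=0$, then $D_t=0$.)

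The relative entropy between the two laws is $D_t^2$, which does not depend on $\psi$. By Pinsker's inequality their total variation distance is at most $1/2$ for large $t$. Every test for $b$ then errs with probability at least $1/4$.

The two possible windows $F_t=e^{\ii\psi}e_{\omega_b}$ are orthogonal unit vectors, so an estimate within $1/10$ of $F_t$ identifies $b$. Fatou's lemma over the seed and $\omega_0$ now gives
\[
\liminf_{t\to\infty}\Pr\big(\|\hat y_t-F_t\|>1/10\big)\ge\frac34\cdot\frac14>\frac18 .
\]
This contradicts Lemma~\ref{lem:hard}.
\end{proof}

\subsection{The lower bound for time-varying models}\label{app:ltvlower}

For $1\le j\le N$, let $\omega_j$ be uniform on the arc $I_j=[2\pi j/N,\,2\pi j/N+\pi/N]$ and let $\varphi_j$ be a uniform angle, all independent. Put
\begin{equation}\label{eq:tones}
f_t=\frac1{\sqrt N}\sum_{j=1}^Ne^{\ii(\omega_jt+\varphi_j)} .
\end{equation}

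\begin{lemma}\label{lem:info}
Let $L\ge10^4N$. Suppose that an estimate, computed from an observation $c$ and a seed independent of $f$, is within $1/10$ of $F_t$ with probability at least $7/8$. Then $I(F_t;c\mid\text{seed})\ge\frac N8\log(L/N)$.
\end{lemma}

\begin{proof}
We use the two-sided large sieve inequality \citep{mv}: if the numbers $\omega_j/2\pi$ are $\delta$-separated modulo one, the Gram matrix of the unit vectors $e_{\omega_j}$ is within $1/(\delta L)$ of $I$ in operator norm. Here $\delta=1/(2N)$. So the synthesis operator $E$ of these tones satisfies $\|E^*E-I\|\le1/50$.

Fix a window $z$ and suppose that $\|z-F_t\|\le1/10$. Write $F_t=E\alpha$, where $|\alpha_j|=N^{-1/2}$. Then $\|z\|^2\le2$ and
\[
|E^*z-\alpha|\le\frac1{50}+\frac{\sqrt{1.02}}{10}\le\frac18 .
\]
At most $N/16$ coordinates of $E^*z-\alpha$ exceed $1/(2\sqrt N)$ in modulus. Hence at least $k=\lceil N/2\rceil$ of the $\omega_j$ lie in
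\[
Z=\big\{\omega:|\langle z,e_\omega\rangle|\ge1/(2\sqrt N)\big\}.
\]
The mean of $|\langle z,e_\omega\rangle|^2$ over the circle is $\|z\|^2/L$, so $Z$ has normalized measure at most $8N/L$. The arcs $I_j$ are disjoint and have normalized measure $1/(2N)$, so $\sum_j\Pr(\omega_j\in Z)\le16N^2/L$. By independence, for every fixed $z$,
\[
\Pr\big(\|z-F_t\|\le1/10\big)\le\frac{(16N^2/L)^k}{k!}\le\Big(\frac{32eN}L\Big)^k\le\Big(\frac{100N}L\Big)^{N/2}=:p .
\]
Fano's inequality, applied for each seed and then averaged, gives
\[
I(F_t;c\mid\text{seed})\ge\tfrac78\log(1/p)-\log2 .
\]
For $L\ge10^4N$ the right side is at least $\frac7{32}N\log(L/N)-\log2\ge\frac N8\log(L/N)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ltv}(a)]
Apply Lemma~\ref{lem:hard} to~\eqref{eq:tones} with independent white noise $\xi$, and take one of the resulting times $t\ge L$. The vector $f=(f_1,\dots,f_t)$ has mean zero. Its covariance is Toeplitz with symbol $2\cdot\mathbf 1_{\bigcup I_j}$, and hence is at most $2I$.

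Given the seed, $c_t$ is a linear function of $f+\sigma\xi$ of rank at most $n$. It carries the same information as $Q(f+\sigma\xi)$ for a matrix $Q$ with at most $n$ orthonormal rows. The noise $Q\xi$ is standard Gaussian, and $Qf$ has covariance at most $2I$. Since the Gaussian law maximizes entropy for a given covariance,
\[
I(F_t;c_t\mid\text{seed})\le I(f;c_t\mid\text{seed})\le n\log(1+2/\sigma^2).
\]
Lemma~\ref{lem:info} completes the proof.
\end{proof}

\subsection{The upper bound for time-varying models}\label{app:ltvupper}

\begin{proof}[Proof of Theorem~\ref{thm:ltv}(b)]
Put $m=2N$, so that $\rho=4$.

\emph{Step 1: good tones exist.} Let $\nu$ be the periodogram of $u_1,\dots,u_T$. Apply Theorem~\ref{thm:evict} with $\nu_k=\nu$ in every round and $W$ at least the mass of $\nu$. Divide by the number of rounds, let that number tend to infinity, and then let $K\to\infty$. There are finitely many $m$-tuples of frequencies. So for each $V$, one of them spans a space $Z$ with
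\[
\sum_\omega\nu(\omega)\dist(e_\omega,Z)^2\le4\sum_\omega\nu(\omega)\dist(e_\omega,V)^2 .
\]
Take an optimal $V$. By~\eqref{eq:parseval}, and since $\tilde y_t=y_t$ for $L\le t\le T$,
\begin{equation}\label{eq:exists}
\sum_{t\le T}\dist(y_t,Z)^2\le4T\OPT_N(T)+5L\max_{t\le T}|u_t|^2 .
\end{equation}

\emph{Step 2: one sketch for all sums of tones.} For $1\le q\le L$, let $\mathcal E_q\subset\C^L$ be the closure of the set of vectors $\Pi_qf$, where $f$ is a combination of $m$ tones. Let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\C^L$. Consider the sets
\[
\{g:|g^*\Pi_qf|^2\ge|\Pi_qf|^2\},\qquad f(s)=\sum_{j=1}^{2m}a_jz_j^s,\quad a_j,z_j\in\C,\quad1\le q\le L .
\]
Each has Gaussian probability at least $1/e$. For fixed $g$ and $q$, the defining inequality is polynomial of degree at most $2L$ in $8m$ real parameters.

Warren's bound says that $k\ge v$ polynomials of degree at most $d$ in $v$ real variables have at most $(8edk/v)^v$ sign patterns \citep[see][]{gj}. Our sets therefore cut out at most $s_k=L(2eLk/m)^{8m}$ subsets of any $k\ge8m$ points. By the Vapnik--Chervonenkis inequality \citep[Theorem~12.5]{dgl}, the probability that some set has an empirical frequency differing from its probability by more than $\delta$ is at most $8s_ke^{-k\delta^2/32}$. Take $\delta=1/10$ and $k$ a sufficiently large multiple of $m\log L$. With probability at least $1/2$, every set then contains at least $k/4$ of the $g_i$.

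Let $G$ have rows $g_i^*/\sqrt k$, conditioned on this event. Then
\[
|Gf|\ge|f|/2\quad\text{for all }f\in\mathcal E_q-\mathcal E_q,\qquad\E|Gx|^2\le2|x|^2\quad\text{for each fixed }x .
\]
Given $Gx$, let $\hat x$ minimize $|Gf-Gx|$ over $f\in\mathcal E_q$. The first bound makes the set of minimizers nonempty and compact; choose the lexicographically smallest. For each $f\in\mathcal E_q$,
\[
|x-\hat x|\le|x-f|+2|G(f-\hat x)|\le|x-f|+4|G(x-f)| .
\]
Thus $\E|x-\hat x|^2\le(1+4\sqrt2)^2|x-f|^2\le45|x-f|^2$.

\emph{Step 3: the recurrence.} Cut time into blocks of $L$ samples with an independent uniform offset. Let $x$ be the samples seen so far in a block, in order of arrival and padded with zeros. The sketch $Gx$ is updated by adding $u_t$ times a column of $G$. Keep the sketches of the current and the previous block, which takes $2k=O(N\log L)$ states, and decode both.

Reversing or restricting a combination of $m$ tones gives another such combination. So if the current block has $q$ samples, the expected squared error is at most
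\[
45\dist(y_t,Z)^2+45\dist(y_{t-q},Z)^2 .
\]
For each $t$, the index $q$ is uniform. Summing over $t$ gives $T\Err(T)\le90\sum_{t\le T}\dist(y_t,Z)^2$. By~\eqref{eq:exists}, $\Err(T)\le360\OPT_N(T)+o(1)$.
\end{proof}

\subsection{Precision and learning time}\label{app:impl}

For the upper bounds we may assume $T\ge M$, since otherwise they follow from $\|y_t-\hat y_t\|^2\le6$. We use the following observation twice. If the random decisions in each epoch are changed by $O(T^{-2})$ in total variation, the old and new runs can be coupled to agree with probability $1-O(1/T)$. The errors are bounded, so $\Err(T)$ changes by $O(1/T)$.

\begin{proof}[Proof of Proposition~\ref{prop:bits}]
(a) By~\eqref{eq:unbiased}, the admitted weights have expected sum at most $T$. So a weight above $T^2$ is admitted with probability at most $1/T$. If that happens, stop and output zero from then on. All registers are now integers of polynomial size.

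Every matrix that is inverted has spectrum in $[1/K,m+2]$. The quantities in~\eqref{eq:rule} can thus be computed to any fixed inverse-polynomial accuracy with $O(\log(mKLT))$ bits. This suffices to choose an integer $w_0$ satisfying~\eqref{eq:w0}.

The states have modulus at most $M$. The transition entries have modulus at most one, and the states are reset in each epoch, so rounding errors add up over at most $M$ steps. The readout has operator norm at most $\sqrt K$. Hence $O(\log(mKLT))$ bits keep the outputs, and the laws of the random decisions, within $O(T^{-2})$ of their exact values. Apply the observation above.

(b) Feed the algorithm $f_t/\sqrt N$, with $f$ as in~\eqref{eq:tones}. At least half of the times $t\le T$ satisfy $t\ge L$, and at one of them $\E\|F_t-\sqrt N\hat y_t\|^2\le1/800$. By Markov's inequality, Lemma~\ref{lem:info} applies to the memory contents at that time. A memory of $\beta$ bits carries information at most $\beta\log2$.
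\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fast}]
Set $W=M$, and accumulate the energy $\mathcal P=\sum_j|v_j|^2\le M$ of the epoch. Ideally we would draw $\omega$ with probability $\nu(\omega)/\mathcal P$ and admit it with probability $\mathcal P/w_0$. This gives the admission law of Theorem~\ref{thm:evict}, so~\eqref{eq:total} holds with $W=KL$.

To implement the draw, we use the perfect $L_2$ sampler of \citet{jw}. Let a nonzero $x\in\mathbb Z^d$ be given by polynomially many additive updates of polynomial size. For any fixed $c$, the sampler uses $O(\log^3d\,\log(1/\delta))$ bits and fails with probability at most $\delta$. Otherwise it returns $i$ with probability $x_i^2/|x|^2+O(d^{-c})$.

Take $d=2T$ and $\delta=T^{-2}$. Let $x$ list the real and imaginary parts of $T^5\hat v(\omega)$, padded with zeros, with the contribution of each sample rounded to an integer. The total rounding error has Euclidean norm at most $M\sqrt{2M}$. Return the frequency of the sampled coordinate.

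If $\mathcal P\le T^{-2}$, both the ideal and the implemented rule admit with probability at most $T^{-2}$. Otherwise $T^5|\hat v|\ge T^4$, so rounding changes the sampling law by $O(T^{-2})$ in total variation. For $c=3$ the sampler adds another $O(T^{-2})$. The coupling observation completes the proof.
\end{proof}

\end{document}
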